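# A random-search barrier for rotationally invariant particle swarms with inertia and a fixed nonzero perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract** The locally convergent rotationally invariant particle swarm optimizer (LcRiPSO) of Bonyadi and Michalewicz passes each attractor through a random function $f$ that the user may design. We determine how much speed this freedom can provide when $f$ adds a rotation invariant perturbation with a fixed law. Suppose that the dimension $d$ is at least two, the initial positions are uniform, the inertia weight is positive, and the perturbation is almost surely nonzero. We prove that the swarm needs $\Omega(1/v)$ expected iterations to hit a set of small volume $v$. The constant depends on $f$, the search space and the swarm parameters, but not on the objective function or the set. Thus, on every objective function, the swarm is at most a constant factor faster than pure random search. No stagnation or stability assumption is used. For the global best topology with stable coefficients, the bound is attained, and examples show that the assumptions on the inertia and on $f$ are needed. The time to come within distance $\delta$ of a minimizer with quadratic growth can drop from $\delta^{-d}$ to $\delta^{-1+o(1)}$ without inertia, to nearly $\delta^{-1}$ without rotation invariance, and to an arbitrarily small power of $1/\delta$ if the perturbation is usually zero. Perturbations whose size adapts to the state of the swarm are not covered.

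**Keywords** Particle swarm optimizer · First hitting time · Lower bound · Rotation invariance · Inertia weight

## 1 Introduction

This paper asks how fast a perturbed particle swarm can solve problems of the form

$$\text{minimize } F(x),\qquad x\in S\subset\mathbb R^d,$$

where $d\ge2$, $S$ is a box with nonempty interior, and $F:S\to\mathbb R$ is a Borel function. We choose units so that $S\subseteq[0,1]^d$. The volume of a set $D$ is written $|D|$, and all sets are Borel.

Particle swarm optimization (PSO) (Kennedy and Eberhart 1995) can come to rest at points that are not local optima (Van den Bergh and Engelbrecht 2010; Lehre and Witt 2013). To prevent this without introducing preferred directions, Bonyadi and Michalewicz (2014) proposed LcRiPSO, in which each attractor $y$ is replaced by a random point $f(y)$. They gave two conditions on $f$, one for local convergence and one for invariance. They argued that local convergence, which does not depend on $d$, also resolves the failure of PSO to make progress in high dimensions. The design of better functions $f$ and the analysis of the first hitting time were left open.

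There is good reason to expect much from the design of $f$. A hill climber whose mutation law is fixed, but spread over all length scales, reaches accuracy $\delta$ on well-behaved functions in time polylogarithmic in $1/\delta$ (Nekrutkin and Tikhomirov 1993; see also Dietzfelbinger et al. 2010). Such laws can be chosen to meet both conditions.

We show that inertia cancels this gain. Let the inertia weight be positive, let the initial positions be uniform, and let $f$ add an almost surely nonzero perturbation with any fixed rotation invariant law. Then LcRiPSO needs as many iterations to hit a small set as independent uniform sampling does, up to a factor that depends on neither the set nor the objective function. The proof also shows that, in expectation, the personal bests change in only $T^{o(1)}$ of the first $T$ iterations. For the global best topology with stable coefficients, we give a matching upper bound and three examples that show how the barrier can be avoided.

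Section 2 describes the algorithm and earlier work, and Sect. 3 explains the obstacles to a lower bound. The general bounds and the specific models are stated in Sect. 4 and compared in Sect. 5. Section 6 concludes. The proofs are in three appendices.

## 2 Background

This section fixes the algorithm and the class of functions $f$, and then reviews the closest results.

### 2.1 Basics of LcRiPSO

There are $n\ge1$ particles. Particle $i$ has a position $x^i_t$, a velocity $V^i_t$ and a personal best $p^i_t$. The initial positions $x^i_0=p^i_0$ are independent and uniform on $S$. The initial velocities are independent of the positions and otherwise arbitrary. Given an inertia weight $\omega\ge0$ and coefficients $\varphi_1,\dots,\varphi_m>0$, the particles move by

$$V^i_{t+1}=\omega V^i_t+\sum_{k=1}^m\varphi_kr^i_{kt}\big(f(a^i_{kt})-x^i_t\big),\qquad x^i_{t+1}=x^i_t+V^i_{t+1}.\tag{1}$$

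This is Eq. 12b of Bonyadi and Michalewicz (2014). The scalars $r^i_{kt}$ are independent and uniform on $[0,1]$, and velocities are not clamped.

Each attractor $a^i_{kt}$ is one of $p^1_t,\dots,p^n_t$. The *topology* is the rule that selects it, and may be any Borel rule depending on $i,k,t$, the current personal bests and their objective values. This includes the ring and fully informed topologies. In the *global best topology*, $m=2$, $a^i_{1t}=p^i_t$, and $a^i_{2t}$ is the best of the personal bests.

For a threshold $\varepsilon_0\ge0$, the personal best is updated by

$$p^i_{t+1}=\begin{cases}x^i_{t+1}&\text{if }x^i_{t+1}\in E^i_t,\\ p^i_t&\text{otherwise,}\end{cases}\qquad E^i_t=\{x\in S:F(x)<F(p^i_t)-\varepsilon_0\}.\tag{2}$$

The case $\varepsilon_0>0$ is the rule used in the local convergence proof of Bonyadi and Michalewicz, and $\varepsilon_0=0$ is strict improvement.

### 2.2 Role of the function $f$

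The first condition of Bonyadi and Michalewicz asks that the support of $f(y)$ contain a neighborhood of $y$. The second asks that $f$ commute with translations, orthogonal maps and scalings. We read it as in their Gaussian example: the law of $f$ is unchanged by rigid motions and is rescaled together with the space.

If $f$ sees only its argument, then commuting with translations forces

$$f(y)=y+\xi,$$

where the law of $\xi$ does not depend on $y$. We call $f$ *fixed* if it has this form, with an independent copy $\xi^i_{kt}$ drawn at each call. We call it *rotation invariant* if the law of $\xi$ is preserved by orthogonal maps. Its *idle probability* is

$$q_f=\mathbb P(\xi=0).$$

The first condition implies $q_f<1$. We do not assume that $\xi$ has a density or finite moments.

The constant-variance model LcRiPSO($\sigma$) of Bonyadi and Michalewicz is fixed and rotation invariant, with $q_f=0$. Their model LcRiPSO($l$) is not fixed, because its variance depends on the distance between the particle and the attractor.

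### 2.3 Some earlier results

Witt (2009) proved that the guaranteed convergence PSO with one particle reaches accuracy $\delta$ on the sphere function in $O(d\log(1/\delta))$ iterations with high probability. That algorithm adapts its step size, and its velocity plays no role. Lehre and Witt (2013) added uniform noise to the velocity. They proved a finite expected hitting time on a one-dimensional function, for suitable coefficients and noise no larger than the required accuracy. They also named a bound polynomial in the dimension and the inverse accuracy as a desirable goal.

More recently, Borghi et al. (2026) proved convergence to a neighborhood of the minimizer for a memoryless PSO model with a Gaussian noise floor. For a finite-state swarm with fixed memory and stationary positions, Yeh (2026) showed that inertia cannot speed up the first entry into a target set.

Many analyses assume *stagnation*, meaning that the personal bests never change (Jiang et al. 2007; Poli 2009). Others assume that their means and variances converge (Cleghorn and Engelbrecht 2018). We know of no earlier lower bound for a continuous swarm with inertia and changing personal bests that covers all objective functions and all fixed, nonzero, rotation invariant perturbations.

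## 3 Some issues in bounding the hitting time

For $D\subseteq S$, let

$$\tau_D=\min\{t:x^i_t\in D\text{ for some }i\}.$$

For example, $D$ may be the set of points whose value is within $\varepsilon$ of the minimum. Pure random search needs $|S|/|D|$ samples in expectation to hit $D$. The same order is a lower bound for any method whose next sample always has a uniformly bounded conditional density. This section explains informally why that argument does not apply to Eq. 1, and what replaces it.

### 3.1 Perturbations on many scales

Consider the probability density

$$\psi(y)=\frac{c_d\,e^{-\|y\|}}{\|y\|^d\,(1+\log^2\|y\|)},\tag{3}$$

a variant of the scale-free laws cited in Sect. 1. It gives mass of order $1/\log(1/\delta)$ to the ball of radius $\delta$ around the origin. A single step can therefore hit a small ball with a probability far above its volume. For a general $f$, there is no useful bound on one step.

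### 3.2 Inertia

Drop the particle index, and put $x_{-1}=x_0-V_0$ and $c_t=\sum_k\varphi_kr_{kt}$. With points written as row vectors, Eq. 1 becomes

$$\binom{x_{t+1}}{x_t}=M_t\binom{x_t}{x_{t-1}}+\binom{\sum_k\varphi_kr_{kt}(a_{kt}+\xi_{kt})}{0},\qquad M_t=\begin{pmatrix}1+\omega-c_t&-\omega\\1&0\end{pmatrix}.\tag{4}$$

If $\omega=0$, one step with $c_t\approx1$ erases the past. If $\omega>0$, then $\det M_t=\omega$ for every value of the random coefficients. While the attractors stay fixed, a perturbation can then fade only at a bounded exponential rate. A position concentrated on scale $\delta$ therefore requires order $\log(1/\delta)$ recent perturbations to be unusually small. When $q_f=0$, this is less likely than any power of $\delta$.

### 3.3 Changes of the personal bests

The argument of Sect. 3.2 fails after an improvement. In the global best topology, suppose that $p_t=x_{t-1}$, $\varphi_1r_{1t}=\omega$ and $\varphi_2r_{2t}=1$. Apart from the new perturbations, $x_{t+1}$ is then exactly the global best, whatever the velocity was.

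An analysis under stagnation is thus not enough. We must show that improvements are rare on every objective function, and that they are seldom followed by such a cancellation.

## 4 Bounds on the hitting time

We first state the lower bounds, which hold for general $f$. We then give specific functions $f$ that attain or avoid them.

### 4.1 Lower bounds—general form

A constant is called *structural* if it depends only on $d,n,m,\omega,\varphi_1,\dots,\varphi_m$. In Theorems 1–3, the constant $C$ may also depend on $S$, on $f$, and on the exponent $\gamma$ where one appears. It does not depend on $F$, $\varepsilon_0$, the topology or the initial velocities.

**Theorem 1** *Let $\omega>0$. There is a structural constant $q_0>0$ with the following property. If $f$ is fixed and rotation invariant with $q_f<q_0$, then there is $C\ge1$ such that, for every objective function, every $D\subseteq S$ and every integer $T\ge1$,*

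$$\sum_{t=0}^T\sum_{i=1}^n\mathbb P(x^i_t\in D)\le C\big(T|D|+|D|^{1/(3d)}\big).\tag{5}$$

*In particular, $\mathbb E\tau_D\ge1/(8C|D|)$ whenever $0<|D|\le(4C)^{-3d}$.*

The theorem applies to every rotation invariant law without an atom at zero. By Eq. 5, the probability of hitting $D$ within $o(1/|D|)$ iterations tends to zero with $|D|$. The large expectation is therefore not caused by a few bad runs.

Call an iteration $t\ge1$ an *update* if $x^i_t\in E^i_{t-1}$ for some $i$. Let $N_T$ be the number of updates in $[1,T]$.

**Theorem 2** *Let $\omega>0$, and let $f$ be fixed and rotation invariant with $q_f=0$. For every $\gamma>0$ there is $C$ such that $\mathbb EN_T\le CT^\gamma$ for every objective function and every $T\ge1$.*

For these swarms, stagnation during most iterations is thus a consequence of the dynamics. The next bound is weaker than Theorem 1, but it also covers zero inertia and large idle probabilities.

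**Theorem 3** *Let $\omega\ge0$, and let $f$ be fixed and rotation invariant with $q_f<1$. There are $\gamma>0$ and $C$ such that*

$$\mathbb P(x^i_t\in D)\le C|D|^\gamma$$

*for every objective function, all $i,t$ and all $D\subseteq S$. If $q_f=0$, every $\gamma\in(0,1/d)$ is allowed. In particular, $\mathbb E\tau_D=\Omega(|D|^{-\gamma})$ as $|D|\to0$.*

Hence no fixed $f$ that satisfies the two conditions of Sect. 2.2 reaches a ball of radius $\delta$ in time polylogarithmic in $1/\delta$.

### 4.2 Upper bounds—specific models

We call the coefficients *stable* if, for some $C_1$ and $\lambda\in(0,1)$,

$$\mathbb E\|M_\ell\cdots M_1\|\le C_1\lambda^\ell\qquad\text{for all }\ell\ge0.\tag{6}$$

If $\varphi_1=\varphi_2$, $0\le\omega<1$ and $\varphi_1+\varphi_2<24(1-\omega^2)/(7-5\omega)$, the second moments of these products decay geometrically (Jiang et al. 2007; Poli 2009), so Eq. 6 holds. This covers the values $\varphi_1=\varphi_2=1.4962$ and $\omega=0.7298$ used for LcRiPSO, and every smaller $\omega\ge0$.

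We say that $F$ has *quadratic growth* if there are an interior point $x^*$ of $S$ and constants $\kappa_1,\kappa_2>0$ with

$$\kappa_1\|x-x^*\|^2\le F(x)-F(x^*)\le\kappa_2\|x-x^*\|^2\qquad(x\in S).$$

For such $F$, let $\tau(\delta)$ be the hitting time of the open ball of radius $\delta$ around $x^*$.

**Theorem 4** *Use the global best topology, stable coefficients, and initial velocities with finite mean.*

*(a) If $\xi\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$, there is $C$ such that $\mathbb E\tau_D\le C/|D|$ for every objective function and every $D\subseteq S$ of positive volume.*

*In the remaining parts, let $\varepsilon_0=0$, let $F$ have quadratic growth, and let $\delta\to0$.*

*(b) If $\omega=0$, $\varphi_1+\varphi_2>1$ and $\xi$ has density $\psi$, then $\mathbb E\tau(\delta)=O(\delta^{-1}\log^5(1/\delta))$.*

*(c) Let $\gamma>0$. Let $\xi$ be zero with probability $q$ and be drawn from $\psi$ otherwise. If $q<1$ is close enough to $1$, then $\mathbb E\tau(\delta)=O(\delta^{-\gamma})$.*

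*(d) Add an independent standard normal variable to the first coordinate of the perturbation in (c), so that $q_f=0$. If $q<1$ is close enough to $1$, then $\mathbb E\tau(\delta)=O(\delta^{-1-\gamma})$.*

All four functions are fixed and have full support, so they satisfy the first condition of Sect. 2.2. The first three are rotation invariant.

## 5 Comparisons

Table 1 combines the results for a function with quadratic growth. It assumes the global best topology, $\varepsilon_0=0$, zero initial velocities, $\varphi_1=\varphi_2=1.4962$ and $\omega\le0.7298$. The dimension, the swarm size and $f$ are held fixed as $\delta\to0$.

**Table 1** Expected time to come within distance $\delta$ of the minimizer, for fixed $f$

| Inertia | Idle probability | Rotation invariance | Lower bound for each $f$ | Upper bound for a suitable $f$ |
|---|---|---|---|---|
| $\omega>0$ | $0$ | required | $\Omega(\delta^{-d})$ | $O(\delta^{-d})$ |
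| $\omega=0$ | $0$ | required | $\delta^{-1+o(1)}$ | $O(\delta^{-1}\log^5(1/\delta))$ |
| $\omega>0$ | below $1$ | required | a positive power of $1/\delta$ | $O(\delta^{-\gamma})$, any given $\gamma>0$ |
| $\omega>0$ | $0$ | not required | none claimed | $O(\delta^{-1-\gamma})$, any given $\gamma>0$ |

The first two rows determine the best exponent for nonzero rotation invariant perturbations. It equals $1$ at $\omega=0$ and equals $d$ for every positive $\omega$ in this range, however small. In particular, the density $\psi$ gives a dimension-free exponent without inertia and gives no advantage in order over random search with inertia.

The first and last rows show a cost of the second condition of Sect. 2.2. Among fixed nonzero perturbations, requiring rotation invariance raises the infimum of the attainable exponents from at most $1$ to $d$.

## 6 Conclusion and future work

With positive inertia and uniform initial positions, no fixed, nonzero, rotation invariant perturbation makes LcRiPSO more than a constant factor faster than pure random search, on any objective function. For the global best topology with stable coefficients, the Gaussian law is already optimal in order within this class. Although the local convergence condition does not involve the dimension, the cost of high accuracy has the full exponent $d$.

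The results have two limitations. First, the constants depend on $f$, $d$ and $n$ and have not been optimized. The theorems describe increasing accuracy for a given algorithm, and they do not rule out good performance at one accuracy for which $f$ has been tuned. Second, they do not apply to state-dependent variances, as in LcRiPSO($l$), or to variances that are scheduled to vanish.

Theorems 1 and 4(c) show that the barrier holds for small idle probabilities and fails for large ones. Locating the transition is an open problem. It would also be interesting to know whether the bound in Theorem 2 can be lowered to a power of $\log T$.

## Appendix 1

This appendix proves Theorems 1 and 2. Throughout, $f$ is fixed and rotation invariant. We start with three general lemmas, then bound the law of one position in two ways, and finally count updates and visits.

Let $\mathcal F_t$ be generated by the initial state and all variables $r,\xi$ with time index below $t$. The vector

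$$\eta^i_t=\varphi_1r^i_{1t}\xi^i_{1t}$$

is called a *kick*. It is its length times a uniform unit vector, its *direction*, which is independent of the length and of all other random inputs.

Put $k_0=4d+3$. The letter $C$ denotes constants as in Sect. 4.1, which may also depend on the parameters $\alpha,q,K$ below. They never depend on the window length $L$, on $t$ or $T$, or on the state of the swarm.

We use one standard fact: the characteristic function of a uniform unit vector in $\mathbb R^d$ has modulus at most $C(1+\|u\|)^{-(d-1)/2}$ at $u$ (Stein 1993, Chap. VIII). Since $d\ge2$, this is at most $C(1+\|u\|)^{-1/2}$.

**Lemma 1** *Let $d'\le2d$ and $b>0$. Suppose that $k_0$ independent vectors in $\mathbb R^{d'}$ have characteristic functions bounded in modulus by $C(1+b\|u\|)^{-1/2}$. Then their sum has a density bounded by $Cb^{-d'}$, with Lipschitz constant at most $Cb^{-d'-1}$.*

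*Proof* Since $k_0/2>d'+1$, the integral of $\|u\|^j(1+b\|u\|)^{-k_0/2}$ over $\mathbb R^{d'}$ is at most $Cb^{-d'-j}$ for $j=0,1$. Apply Fourier inversion. □

The next lemma is an elementary case of polynomial anti-concentration (compare Carbery and Wright 2001). A polynomial is *multi-affine* if it has degree at most one in each variable.

**Lemma 2** *Let $b$ be a multi-affine polynomial in $J$ independent uniform variables on $[0,1]$, with $b(0)\ne0$. For $0<\alpha<1$,*

$$\mathbb E|b|^{-\alpha}\le\Big(\frac4{1-\alpha}\Big)^J|b(0)|^{-\alpha}.$$

*Proof* First let $b(r)=u+vr$. If $|v|\le|u|/2$, then $|b|\ge|u|/2$ and the bound holds. Otherwise,

$$\int_0^1|u+vr|^{-\alpha}dr\le|v|^{-\alpha}\int_{-1/2}^{1/2}|r|^{-\alpha}dr\le\frac{4^\alpha}{1-\alpha}|u|^{-\alpha}.$$

For general $J$, integrate one variable at a time. □

The conclusion of the third lemma has the form used in approximate differential privacy (Dwork et al. 2006). Allowing a factor $K$ reduces the additive error from $\Delta$ to $\Delta^K$.

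**Lemma 3** *Let $X=Z+X_1+\dots+X_K$ be a sum of independent vectors, and fix a vector $z$. Suppose that each $X_j$ has a density $g_j$ with $\int|g_j(x+z)-g_j(x)|\,dx\le\Delta$. Then, for every set $W$,*

$$\mathbb P(X\in W)\le K\,\mathbb P(X\in W+z)+\Delta^K.$$

*Proof* By conditioning, assume $Z=0$. Put $u_j(x)=\min\{g_j(x),g_j(x+z)\}$ and $v_j=g_j-u_j$. Then $0\le v_j\le g_j$ and $\int v_j\le\Delta$. The density of $X$ is

$$g=\sum_{j=1}^Kv_1*\dots*v_{j-1}*u_j*g_{j+1}*\dots*g_K\;+\;v_1*\dots*v_K.$$

At a point $x$, each of the first $K$ terms is at most $g(x+z)$. The last term has integral at most $\Delta^K$. Integrate over $W$. □

**An estimate that allows updates.** A *pattern* specifies, for each step in a time window, which personal best serves as each attractor and which particles accept their new positions. There are at most $(2n^m)^{nL}$ patterns for $L$ steps.

Given a pattern, the *imposed run* uses the same random inputs as the true run, but takes these decisions from the pattern and ignores $F$. The true run always agrees with one of the imposed runs. In an imposed run, every position is a linear combination of the starting vectors and the perturbations. The coefficients are scalars. They are multi-affine in the variables $r$, because each step is affine in the variables $r$ of that step.

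**Lemma 4** *Let $\omega\ge0$, $0<\alpha<1$ and $q_f<q<1$. Put $A=2(2n^m)^n(4/(1-\alpha))^{nm}$. For every set $D$,*

$$\mathbb P(x^i_t\in D\mid\mathcal F_{t-L})\le C\big(A^L|D|^{\alpha/d}+q^L\big)\qquad(t\ge L\ge1),\tag{7}$$

$$\mathbb P(x^i_t\in D)\le CA^t|D|\qquad(t\ge0).\tag{8}$$

*In Eq. 7, the set $D$ may depend on the state at time $t-L$.*

*Proof* Fix the state at time $t-L$. Choose $q'\in(q_f,q)$ and $R$ with $\mathbb P(\|\eta\|<1/R)\le q'$. Call a kick long if its length is at least $1/R$. The probability that particle $i$ has fewer than $k_0$ long kicks in the window is at most $k_0L^{k_0}(q')^{L-k_0}\le Cq^L$.

Fix a pattern. The imposed position at time $t$ is $Z+\sum_{j=1}^Lb_j\eta^i_{t-j}$, where $Z$ and the $b_j$ do not depend on the directions of these kicks. Each $b_j$ is multi-affine in at most $nmL$ variables $r$, with time indices above $t-j$. When these variables vanish, the particle moves by inertia alone after the kick. Hence

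$$b_j(0)=1+\omega+\dots+\omega^{j-1}\ge1.$$

Condition on everything except the directions of these kicks. If there are $k_0$ long kicks, Lemma 1 bounds the probability that the imposed position is in $D$ by

$$\min\Big\{1,\;C|D|\max_j|b_j|^{-d}\Big\}\le C|D|^{\alpha/d}\sum_{j=1}^L|b_j|^{-\alpha}.$$

Take expectations with Lemma 2, use $L\le2^L$, and sum over patterns. This proves Eq. 7.

For Eq. 8, impose a pattern from time $0$. The position at time $t$ is $\sum_lb'_lx^l_0+Z'$, where $Z'$ and the $b'_l$ are jointly independent of the initial positions. Translating all initial positions translates the whole imposed run. Therefore $\sum_lb'_l=1$, and some $|b'_l|\ge1/n$. Integrating over the corresponding $x^l_0$ bounds the probability by $n^d|D|/|S|$. Sum over patterns. □

In the rest of this appendix, $\omega>0$ and $A$ is the structural constant of Lemma 4 for $\alpha=1/2$.

**An estimate without updates.** For $t\ge L$, the *frozen run* starts from the true state at time $t-L$ and uses the same random inputs, but never changes the personal bests. Let $y^i_t$ and $\bar y^i_t$ be the positions of particle $i$ in this run at times $t$ and $t-1$. Put $Y^i_t=(y^i_t,\bar y^i_t)\in\mathbb R^{2d}$.

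*Observation (a)* Given $\mathcal F_{t-L}$, the vector $Y^i_t$ depends only on the inputs of particle $i$ with time indices in $[t-L,t)$. If there is no update in $(t-L,t)$, then $Y^i_t=(x^i_t,x^i_{t-1})$.

*Observation (b)* If $y^i_t\in E^i_{t-L}$, there is an update in $(t-L,t]$. Indeed, if there is none in $(t-L,t)$, then $t$ itself is an update. Consequently,

$$\sum_{t=L}^T\mathbb P(y^i_t\in E^i_{t-L})\le L\,\mathbb EN_T.\tag{9}$$

Since $\det M_t=\omega>0$ and $c_t$ is bounded, there is a structural $\Lambda\ge2$ that bounds the operator norms of

$$M_t\quad\text{and}\quad\begin{pmatrix}1&1+\omega-c_t\\0&1\end{pmatrix}$$

and of their inverses. Put $h=(e\Lambda^{4d+1})^{-L}$. For an integer $K\ge1$, put

$$q(K)=\tfrac14\min\{e^{-2K},\Lambda^{-2d}/2\}.$$

**Lemma 5** *Let $q_f<q(K)$ and $t\ge L\ge1$, and write $\mathbb P'=\mathbb P(\cdot\mid\mathcal F_{t-L})$. For all $D\subseteq\mathbb R^d$, $W\subseteq\mathbb R^{2d}$ and $z\in\mathbb R^{2d}$ with $\|z\|\le h$,*

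$$\mathbb P'(y^i_t\in D)\le C|D|+Ce^{-KL},\tag{10}$$

$$\mathbb P'(Y^i_t\in W)\le K\,\mathbb P'(Y^i_t\in W+z)+Ce^{-KL}.\tag{11}$$

*Proof* Drop the index $i$, write $q=q(K)$, and view $Y_t$ as a $2\times d$ matrix. By Eq. 4,

$$Y_t=Z+\sum_{j=1}^L\beta_j\eta_{t-j},\qquad\beta_j=M_{t-1}\cdots M_{t-j+1}\binom10,$$

where $Z$ does not depend on the directions of these kicks. Group the terms in pairs. For $1\le l\le\lfloor L/2\rfloor$ and $j=2l-1$, pair $l$ contributes

$$X_l=U_l\binom{\eta_{t-j}}{\eta_{t-j-1}},\qquad U_l=(\beta_j\;\;\beta_{j+1})=M_{t-1}\cdots M_{t-j+1}\begin{pmatrix}1&1+\omega-c_{t-j}\\0&1\end{pmatrix}.$$

The singular values of $U_l$ lie in $[\Lambda^{-2l},\Lambda^{2l}]$.

Choose $R$ with $\mathbb P(\|\eta\|\notin[1/R,R])\le q$. Call a pair *good* if both kick lengths lie in $[1/R,R]$. These events are independent, and each fails with probability at most $2q$. For each fixed $k$,

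$$\mathbb P'(\text{fewer than }k\text{ of the first }l\text{ pairs are good})\le2^l(2q)^{l-k}\le C(4q)^l.\tag{12}$$

We use this for $k=k_0$ and $k=Kk_0$. For $l=\lfloor L/2\rfloor$, the bound is at most $Ce^{-KL}$.

Condition on everything except the directions of the kicks. The $X_l$ are then independent. For a frequency $u\in\mathbb R^{2\times d}$ with Euclidean norm $\|u\|$, one row of $U_l^{\mathsf T}u$ has length at least $\Lambda^{-2l}\|u\|/\sqrt2$. A good pair therefore satisfies, under this conditioning,

$$\big|\mathbb E\exp(\mathrm i\langle u,X_l\rangle)\big|\le C(1+\Lambda^{-2l}\|u\|)^{-1/2},\qquad\|X_l\|\le C\Lambda^{2l}.\tag{13}$$

The first row of $X_l$ satisfies the same Fourier bound in $\mathbb R^d$.

Let $J$ be the index of the $k_0$th good pair, if it exists. By Lemma 1, the conditional density of $y_t$ is at most $C\Lambda^{2dJ}$. By Eq. 12, the expectation of this bound on the event that $J$ exists is at most $C\sum_l(4q\Lambda^{2d})^l\le C$. The complementary event has probability at most $Ce^{-KL}$. This proves Eq. 10.

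Outside an event of probability at most $Ce^{-KL}$, there are $Kk_0$ good pairs. Split them into $K$ groups of size $k_0$. By Lemma 1 and Eq. 13, the sum over one group has a density with Lipschitz constant at most $C\Lambda^{(2d+1)L}$, supported in a ball of volume at most $C\Lambda^{2dL}$. A shift by $z$ changes this density in $L^1$ by at most

$$C\Lambda^{(4d+1)L}h=Ce^{-L}.$$

Apply Lemma 3 with $\Delta=Ce^{-L}$ and remove the conditioning to obtain Eq. 11. □

**Counting updates.** An accepted point usually removes a noticeable share of the acceptance set inside a small cube, and this cannot happen often. The next lemma makes this precise without any regularity of $F$.

**Lemma 6** *There is a structural $B>1$, independent of $K$, such that the following holds. If $q_f<q(K)$, $L\ge1$ and $T\le e^{KL/2}$, then $\mathbb EN_T\le CB^L$.*

*Proof* Put

$$\theta=(eA)^{-2dL},\qquad\zeta=e^{-KL/2},\qquad H=\lceil\sqrt d/h\rceil.$$

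Partition $[0,1]^d$ into $H^d$ equal cubes $Q$. Each has diameter at most $h$. Define

$$w^i_t(Q)=|E^i_t\cap Q|+\zeta|Q|,\qquad\Psi_t=\sum_{i,Q}\log w^i_t(Q).$$

The sets $E^i_t$ decrease with $t$. Hence $\Psi_t$ is nonincreasing, and its total decrease is at most $nH^d\log(1+1/\zeta)\le CLH^d$. Call $t\ge L$ *productive* if $\Psi_{t-L}-\Psi_t\ge\theta$. Each one-step decrease belongs to at most $L$ windows, so the number of productive iterations is at most

$$\Pi=CL^2H^d/\theta.$$

Define the *rim* $G^i_t\subseteq E^i_t$ cube by cube. A point $x\in E^i_t\cap Q$ belongs to it if

$$|\{x'\in E^i_t\cap Q:F(x')\ge F(x)\}|\le\theta w^i_t(Q).$$

If $G^i_t\cap Q$ is nonempty, it is the union of an increasing sequence of the sets on the left, with $x$ in the rim. Therefore

$$|G^i_t\cap Q|\le\theta w^i_t(Q),\qquad|G^i_t|\le2\theta.\tag{14}$$

Suppose that particle $i$ accepts a point $x\in Q\setminus G^i_{t-L}$ at time $t\ge L$. Then $x\in E^i_{t-L}$, and $E^i_t$ contains no point of value at least $F(x)$. Thus $w^i_t(Q)\le(1-\theta)w^i_{t-L}(Q)$, and $t$ is productive. We conclude that

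$$\text{if an update }t\ge L\text{ is not productive, then }x^i_t\in G^i_{t-L}\text{ for some }i.\tag{15}$$

Call an update $t$ *leading* if there is no update in $[t-L,t)$, and *trailing* if there is an update in $[t-2L,t-L]$. Let $N'$ and $N''$ count these two kinds up to time $T$. If an update $t$ is not trailing, the first update in $(t-L,t]$ is leading. Hence

$$N_T\le LN'+N''.\tag{16}$$

*Analysis of $N''$.* Apply Eq. 7 with $q=e^{-K}$. By Eq. 14 and the choice of $\theta$,

$$\mathbb P(x^i_t\in G^i_{t-L}\mid\mathcal F_{t-L})\le Ce^{-L}.$$

The event that $[t-2L,t-L]$ contains an update belongs to $\mathcal F_{t-L}$, and it occurs for at most $(L+1)N_T$ values $t\le T$. With Eq. 15, this gives

$$\mathbb EN''\le\Pi+CLe^{-L}\,\mathbb EN_T.\tag{17}$$

*Analysis of $N'$.* Fix $i$ and $t\ge L$. Let $\nu$ be the law of $y^i_t$ given $\mathcal F_{t-L}$, and write $E_Q=E^i_{t-L}\cap Q$ and $G_Q=G^i_{t-L}\cap Q$. Equation 11 holds in particular for the marginal $\nu$. By Fubini's theorem,

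$$\begin{aligned}|E_Q|\,\nu(G_Q)&=\int_{Q-Q}\nu\big(G_Q\cap(E_Q-z)\big)\,dz\\&\le\int_{Q-Q}\Big(K\nu\big((G_Q+z)\cap E_Q\big)+C\zeta^2\Big)dz\\&\le K|G_Q|\,\nu(E_Q)+C\zeta^2|Q|.\end{aligned}$$

If $|E_Q|\ge\zeta|Q|$, then $|G_Q|\le2\theta|E_Q|$ by Eq. 14, and so $\nu(G_Q)\le2K\theta\nu(E_Q)+C\zeta$. The remaining sets $E_Q$ have total volume at most $\zeta$. By Eq. 10, their total $\nu$-measure is at most $C\zeta$. Summing over the cubes gives

$$\nu(G^i_{t-L})\le2K\theta\,\nu(E^i_{t-L})+CH^d\zeta.$$

At most one leading update occurs before time $L$. At every later leading update, $x^i_t=y^i_t$ for all $i$. Equations 9 and 15, together with $T\zeta\le1$, now yield

$$\mathbb EN'\le1+\Pi+C\theta L\,\mathbb EN_T+CH^d.\tag{18}$$

Since $\theta\le e^{-L}$, Eqs. 16–18 imply

$$\mathbb EN_T\le CL^3H^d/\theta+CL^2e^{-L}\,\mathbb EN_T.$$

The first term is at most $CB^L$ for $B=e(e\Lambda^{4d+1})^d(eA)^{2d}$. For all $L$ above some constant $L_0$, the coefficient of $\mathbb EN_T$ on the right is at most $1/2$. As $N_T\le T$ is finite, the claim follows for these $L$. For $L\le L_0$, it follows from $N_T\le e^{KL_0/2}$ by enlarging $C$. □

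*Proof of Theorem 2* Choose $K\ge2(\log B)/\gamma$, and let $L$ be the least positive integer with $T\le e^{KL/2}$. Lemma 6 applies because $q_f=0$, and $B^L\le BT^\gamma$. □

*Proof of Theorem 1* Define the structural constants

$$\Gamma=e^2A^2B\Lambda^{4d+1},\qquad K=\lceil12d\log\Gamma\rceil,\qquad q_0=q(K).$$

Let $v=|D|$. If $v=0$, Eq. 8 proves the claim, so assume $0<v\le1$. Put $T'=\max\{T,1/v\}$, and let $L$ be the least positive integer with $T'\le e^{KL/2}$. Then

$$Te^{-KL}\le v,\qquad\Gamma^L\le\Gamma\,(T')^{1/(6d)},\qquad\mathbb EN_T\le CB^L.\tag{19}$$

A *visit* is a pair $(i,t)$ with $t\le T$ and $x^i_t\in D$. Every visit falls into at least one of four cases.

*Case (1): $t<2L$.* By Eq. 8, the expected number of these visits is at most $CLA^{2L}v$.

*Case (2): $t\ge2L$, and there is no update in $(t-L,t)$.* Here $x^i_t=y^i_t$. By Eqs. 10 and 19, the expected number is at most $CTv$.

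*Case (3): $t\ge2L$, and there is an update in $[t-2L,t-L]$.* Condition on $\mathcal F_{t-L}$ and use Eq. 7, as in the analysis of $N''$. The expected number is at most

$$CL\big(A^Lv^{1/(2d)}+e^{-KL}\big)\,\mathbb EN_T.$$

*Case (4): none of the above holds.* Let $s$ be the first update in $(t-L,t)$. It is leading, and $s>L$. Thus $Y^l_s=(x^l_s,x^l_{s-1})$ for every particle $l$, and $y^j_s\in E^j_{s-L}$ for some $j$.

We take a union bound over deterministic $i,j,s,t$ with $s>L$ and $0<t-s<L$, and over patterns. Here a pattern prescribes the acceptances at time $s$ and all decisions from then until time $t$. The imposed run starts at time $s$, with positions $y^l_s$ and velocities $y^l_s-\bar y^l_s$. Its personal bests are $y^l_s$ or $p^l_{s-L}$, as prescribed. There are at most $(2n^m)^{nL}$ such patterns. Let $\hat x$ be the imposed position of particle $i$ at time $t$, and let $\mathcal U$ be the event $\{y^j_s\in E^j_{s-L}\}$. We bound $\mathbb P(\mathcal U,\hat x\in D)$.

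Let $\mathcal G$ be generated by $\mathcal F_{s-L}$, the inputs of all particles other than $i$, and all inputs with time index at least $s$. By Observation (a), $Y^i_s$ has the same law given $\mathcal G$ as given $\mathcal F_{s-L}$. The point $\bar y^i_s$ enters the imposed run only through the starting velocity of particle $i$. Therefore

$$\hat x=b\,\bar y^i_s+Z(y^i_s),$$

where $Z$ is a $\mathcal G$-measurable affine map, and $b$ is multi-affine in the variables $r$ with time indices in $[s,t)$. Motion by inertia alone gives $b(0)=-(\omega+\dots+\omega^{t-s})$. By Lemma 2, $b\ne0$ almost surely and $\mathbb E|b|^{-1/2}\le\omega^{-1/2}8^{nmL}$.

Given $\mathcal G$, the event $\mathcal U$ has the form $\{y^i_s\in E'\}$. Here $E'=E^i_{s-L}$ if $j=i$, and $E'$ is empty or all of $\mathbb R^d$ otherwise. Put

$$W=\{(x,x'):x\in E',\ bx'+Z(x)\in D\}.$$

For fixed $x$, the section of $W$ has volume at most $|b|^{-d}v$, and it is empty unless $x\in E'$. Apply Eq. 11 with shifts $(0,z)$ and average over the ball $\|z\|\le h$ in $\mathbb R^d$. Combining the result with the trivial bound $\mathbb P(\mathcal U\mid\mathcal G)$, we get

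$$\mathbb P(\mathcal U,\hat x\in D\mid\mathcal G)\le\min\{1,Ch^{-d}|b|^{-d}v\}\,\mathbb P(\mathcal U\mid\mathcal G)+Ce^{-KL}.$$

The minimum is at most $Ch^{-1/2}|b|^{-1/2}v^{1/(2d)}$. Also, $b$ is $\mathcal G$-measurable and independent of $\mathcal U\in\mathcal F_s$. Taking expectations and summing over patterns gives at most

$$CA^L\big(h^{-1/2}v^{1/(2d)}\,\mathbb P(\mathcal U)+e^{-KL}\big).$$

Now sum over $i,j,s,t$ and use Eq. 9. The expected number of visits in Case (4) is at most

$$CLA^L\big(Lh^{-1/2}v^{1/(2d)}\,\mathbb EN_T+Te^{-KL}\big).$$

By Eq. 19 and the definition of $\Gamma$, the four cases together contribute at most

$$CTv+C\Gamma^Lv^{1/(2d)}\le CTv+C(T'v)^{1/(6d)}v^{1/(3d)}.$$

If $T\le1/v$, then $T'v=1$. Otherwise $T'v=Tv>1$, and the last term is at most $CTv$. This proves Eq. 5.

Finally, let $v\le(4C)^{-3d}$, with $C$ the constant in Eq. 5, and take $T=\lfloor1/(4Cv)\rfloor\ge1$. Then $\mathbb P(\tau_D\le T)\le1/2$. Hence $\mathbb E\tau_D\ge(T+1)/2\ge1/(8Cv)$. □

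## Appendix 2

This appendix proves Theorem 3. It uses only Lemma 4, which allows $\omega=0$.

*Proof of Theorem 3* Choose $\alpha\in(0,1)$, $\gamma\in(0,\alpha/d)$ and $q\in(q_f,1)$ so that

$$(\alpha/d-\gamma)\log(1/q)\ge\gamma\log A,\tag{20}$$

where $A$ is the constant of Lemma 4 for this $\alpha$. For any $\alpha$ and $q$, this holds when $\gamma$ is small. If $q_f=0$, we may instead start with any $\gamma\in(0,1/d)$, take $\alpha\in(\gamma d,1)$, and then take $q$ small.

Let $v=|D|$. By Eq. 8, we may assume $v>0$. Let $L$ be the least positive integer with $A^L\ge v^{\gamma-\alpha/d}$. Then $A^Lv^{\alpha/d}\le Av^\gamma$, and Eq. 20 gives $q^L\le v^\gamma$. The bound on $\mathbb P(x^i_t\in D)$ follows from Eq. 7 for $t\ge L$, and from Eq. 8 for $t<L$.

A union bound gives $\mathbb P(\tau_D\le T)\le Cn(T+1)v^\gamma$, which implies the bound on $\mathbb E\tau_D$. □

## Appendix 3

This appendix proves Theorem 4 by following a single particle. Here the constants $c,C>0$ may also depend on the mean initial speed and, in parts (b)–(d), on $x^*,\kappa_1,\kappa_2$. They do not depend on $D$ or $\delta$.

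In part (a), let $x^*$ be any fixed point of $S$. Put $z_t=(x_t-x^*,x_{t-1}-x^*)$. Suppose that $\rho$ is $\mathcal F_t$-measurable and that all attractors of the particle from time $t$ onward lie within $\rho$ of $x^*$. After centering Eq. 4 at $x^*$, the forcing term at time $s$ has norm at most $\sum_k\varphi_k(\rho+\|\xi_{ks}\|)$. Given $\mathcal F_t$, this bound is independent of the matrices. Iterating and using Eq. 6 gives

$$\mathbb E\big(\|z_{t+\ell}\|\mid\mathcal F_t\big)\le C\big(\lambda^\ell\|z_t\|+\rho+\mathbb E\|\xi\|\big).\tag{21}$$

The same argument applies to any subset of the coordinates. If we condition on the perturbations of this particle vanishing in those coordinates during the $\ell$ steps, the last term disappears.

All four laws have finite mean. Taking $\rho=\operatorname{diam}S$, we obtain constants $\ell_0\ge1$ and $b_0>0$ with

$$\mathbb E\big(\|z_{t+\ell}\|\mid\mathcal F_t\big)\le\tfrac12\|z_t\|+b_0\qquad(\ell\ge\ell_0).$$

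Divide time into blocks of length $\ell\ge\ell_0$. Call a block *calm* if $\|z\|\le4b_0$ at its start. The next lemma is the usual drift argument (see Meyn and Tweedie 1993).

**Lemma 7** *Let $\tau$ be a stopping time, and let $J$ count the calm blocks that start before $\tau$. Then $\mathbb E\tau\le C\ell(1+\mathbb EJ)$.*

*Proof* The conditional mean increment of $\|z\|$ over a block is at most $b_0$ if the block is calm, and at most $-b_0$ otherwise. Let $J'$ count all blocks that start before $\tau$. Summing over the first $\min\{J',k\}$ blocks gives

$$0\le\mathbb E\|z_0\|-b_0\,\mathbb E\min\{J',k\}+2b_0\,\mathbb EJ.$$

Let $k\to\infty$ and use $\tau\le\ell J'$. □

*Proof of Theorem 4(a)* Take $\ell=\ell_0$. In the first step of a calm block, the event $\{r_1\ge1/2,\ \|\xi_2\|\le1\}$ has constant probability. On this event, and given $r_1,r_2,\xi_2$, the new position is normal with bounded mean and covariance $(\varphi_1r_1\sigma)^2I$. Its density on $S$ is at least $c$. Each calm block therefore hits $D$ with conditional probability at least $c|D|$. Hence $\mathbb EJ\le1/(c|D|)$ for $\tau=\tau_D$, and Lemma 7 applies. □

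*Proof of Theorem 4(b)–(d)* Put

$$\rho_t=\sqrt{(F(p_t)-F(x^*))/\kappa_1}.$$

This sequence is bounded and nonincreasing. All attractors of the particle from time $t$ onward lie within $\rho_t$ of $x^*$, and $\rho_t\ge\delta$ for $t<\tau(\delta)$.

Consider a block that starts before $\tau(\delta)$, and let $\rho$ be the value of $\rho_t$ at its start. Fix $\kappa>0$, with $\kappa\le\frac12\sqrt{\kappa_1/\kappa_2}$, so small that the ball of radius $\kappa\rho$ around $x^*$ always lies in $S$. Say that the block *succeeds* if the particle lands in this ball. At the end of a successful block, $\rho_t\le\rho/2$. Hence at most $C\log(1/\delta)$ successful blocks start before $\tau(\delta)$. If every calm block succeeds with conditional probability at least $\pi_0$, Lemma 7 gives

$$\mathbb E\tau(\delta)\le C\ell\,\pi_0^{-1}\log(1/\delta).\tag{22}$$

*Observation (c)* Let $u$ be the position that a step would produce with both perturbations zero. Suppose that $r_1$ is bounded below by a positive constant and that a given target point lies within $C\rho$ of $u$. If both perturbations have density $\psi$, the step lands within $\kappa\rho/2$ of the target with conditional probability at least $c\log^{-4}(1/\delta)$.

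To see this, note that $\psi$ is radially decreasing. Since $\delta\le\rho\le C$, we have $\psi(y)\ge c\rho^{-d}\log^{-2}(1/\delta)$ whenever $\|y\|$ is at most a fixed multiple of $\rho$. Thus $\|\xi_2\|\le\rho$ has probability at least $c\log^{-2}(1/\delta)$. Given such a $\xi_2$, it suffices that $\xi_1$ fall in a certain ball of radius $c\rho$ centered within $C\rho$ of the origin. This also has probability at least $c\log^{-2}(1/\delta)$.

*Part (b).* Take $\ell=\ell_0$. Since $\varphi_1+\varphi_2>1$, the line $\varphi_1r_1+\varphi_2r_2=1$ meets the interior of the unit square. With probability at least $c\delta$, the first step of a calm block therefore has $|1-c_t|\le\delta$ and $r_1\ge c$. Since $\omega=0$, in that case

$$\|u-x^*\|\le|1-c_t|\,\|x_t-x^*\|+(\varphi_1+\varphi_2)\rho\le C\rho.$$

Observation (c) allows $\pi_0=c\delta\log^{-4}(1/\delta)$, and Eq. 22 proves (b).

*Part (c).* Take $\ell=1+\lceil\log(1/\delta)/\log(1/\lambda)\rceil$, which exceeds $\ell_0$ for small $\delta$. Choose $q<1$ with $2\log(1/q)/\log(1/\lambda)\le\gamma/2$. All perturbations of the particle in the first $\ell-1$ steps of a block vanish with probability $q^{2(\ell-1)}\ge c\delta^{\gamma/2}$.

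Condition on this event in a calm block. By Eq. 21 and Markov's inequality, $\|z\|\le C\rho$ after these steps with probability at least $1/2$. In the last step, with constant probability, $r_1\ge1/2$ and both perturbations are drawn from $\psi$. Observation (c) allows $\pi_0=c\delta^{\gamma/2}\log^{-4}(1/\delta)$, and Eq. 22 proves (c).

*Part (d).* Use the same $\ell$ and $q$. Write each perturbation as a part $\xi'$ with the law from (c) plus its normal part. In a calm block, condition on all parts $\xi'$ of the particle vanishing in the first $\ell-1$ steps. Apply Eq. 21 to all coordinates, and separately to the last $d-1$. With probability at least $1/2$, after these steps $\|z\|\le C$ and the projection of $z$ to the last $d-1$ coordinates has norm at most $C\rho$.

In the last step, require that $r_1\ge1/2$ and that both parts $\xi'$ be drawn from $\psi$. Apply Observation (c) to these parts, with target $(u_1,x^*_2,\dots,x^*_d)$. The independent normal parts then bring the first coordinate within $\kappa\rho/2$ of $x^*_1$ with probability at least $c\rho\ge c\delta$, and they leave the other coordinates unchanged. We may therefore take $\pi_0=c\delta^{1+\gamma/2}\log^{-4}(1/\delta)$, and Eq. 22 proves (d). □
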